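# Distribution Beats Peak — Statistical Separations for Mapping Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Shin and Kuboyama proposed to replace the edit distance and the maximum agreement subtree by positive semidefinite kernels that sum over all edit scripts or all agreement subtrees. They expected the sum to be more informative than the optimum. We prove polynomial separations of this kind for the task of telling related pairs from independent pairs. For strings of length about $n$ over a fixed alphabet, the kernel succeeds once the rate of conserved letters is much larger than $n^{-1/4}$, and this is optimal. In contrast, for every fixed cost table and almost every unsaturated ratio of lengths, rates up to $n^{-0.245}$ move the law of the edit distance by at most $n^{0.499}$. For generic costs, this leaves every threshold on the edit distance powerless. For trees, we bound the information that the maximum agreement subtree retains at each symmetric vertex. This yields trees with about $n$ leaves on which the kernel detects $n^{1/2-c}$ conserved leaves, while no function of the maximum agreement size detects $c\sqrt n$ of them.

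## 1. Introduction

Two structured objects $x$ and $y$ can usually be matched in many ways. When each matching $\mu$ has a weight $w(\mu)\ge0$, there are two obvious similarity functions.

$$\max_\mu w(\mu)\qquad\text{and}\qquad\sum_\mu w(\mu)\tag{1}$$

The edit distance and the maximum agreement subtree (MAST) evaluate the peak. Shin and Kuboyama (2008) showed that the corresponding sums are *mapping kernels*, and derived their positive semidefiniteness from transitivity. Their motive was statistical: the matchings that the peak ignores should carry information. They left this as an expectation.

One half of the expectation is easy. In a suitable model the sum is a likelihood ratio, so no statistic does better. This does not show that the peak does worse. The problem of the present paper is to bound the power of the peak from above. The closest earlier work is as follows.

- Experiments favor sums over alignments in homology search (Saigo et al., 2004; Eddy, 2008), although the evidence in other tasks is mixed (Schwarz et al., 2010). Hwa and Lässig (1996) analyzed optimal alignment by nonrigorous methods.
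- Arias-Castro et al. (2008) found the threshold $n^{-1/4}$ for a random path hidden among independent Gaussian variables. Our threshold for the string kernel adapts their reasoning.
- Basu et al. (2014) and Sarkar et al. (2021) studied how an optimal path responds to a weak defect line. They rely on estimates for exactly solvable models, which are unavailable for the edit distance.

Our main contribution is a polynomial separation for the edit distance over a finite alphabet (Theorem 1 and Corollary 1). At conservation rate $\varepsilon$, the kernel needs length of order $\varepsilon^{-4}$, whereas an edit distance with generic costs needs at least $\varepsilon^{-4.08}$. The reason is that an optimal alignment can be displaced cheaply, so it cannot attend to the narrow strip that contains the signal. Comparing displaced strips goes back to Licea et al. (1996), and averaging over shifts to Benjamini et al. (2003).

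Our second contribution is a separation for agreement subtrees that applies to every function of the MAST size (Theorem 2 and Corollary 2). To our knowledge, these are the first proofs of a polynomial advantage for either class of kernels.

The results have limits. The exponents are small and not optimized. The edit costs are fixed while $n$ grows, and equal lengths are covered only if the ratio 1 is regular (Definition 2). For an individual cost table, such as unit costs, passing from Theorem 1 to loss of power needs an anticoncentration property that we do not prove (see 3.1). The tree model has vertices of high degree, and its kernel uses weights that decay with size, rather than the increasing weights that Shin and Kuboyama suggested.

## 2. The Detection Problem

We first fix terminology (2.1), and then state the main theorems for strings (2.2) and trees (2.3).

### 2.1. Tests and Their Advantage

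A test decides whether a pair is related. Its *advantage* is its acceptance probability on related pairs minus that on unrelated pairs. The largest advantage is the total variation distance between the two laws. It is attained by accepting when the likelihood ratio exceeds 1.

The letters $c,C$ denote positive constants, and $\tilde O$ hides powers of $\log n$. An event is *negligible* if its probability decays faster than every power of $n$.

### 2.2. Definition and Main Theorem for Strings

Let $p$ be a distribution with full support on an alphabet $\Sigma$ of $q\ge2$ letters. Fix $\beta,\theta>0$, and let $x$ and $y$ have lengths $n$ and $n'=\lfloor\theta n\rfloor$. An *alignment* is a set $A$ of index pairs $(i,j)$ that increases strictly in both coordinates.

**Definition 1.** Under $\mathbb P_\varepsilon$, a hidden alignment $A$ is drawn with probability proportional to $\beta^{|A|}$, and the letters of $x$ are drawn independently from $p$. Independently for each $(i,j)\in A$, the letter $y_j$ is copied from $x_i$ with probability $\varepsilon$. All other letters of $y$ are fresh samples from $p$.

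Under $\mathbb P_0$ the strings are independent. Put $\varphi(a,b)=\mathbf 1\{a=b\}/p(a)-1$ and

$$K_\varepsilon(x,y)=\sum_A\prod_{(i,j)\in A}\beta\bigl(1+\varepsilon\varphi(x_i,y_j)\bigr).\tag{2}$$

This is an edit-cost-distribution kernel, stripped of the factors that depend on one string only. It is positive semidefinite because $1+\varepsilon\varphi$ is (Shin & Kuboyama, 2008). The likelihood ratio of $\mathbb P_\varepsilon$ to $\mathbb P_0$ is $K_\varepsilon/\mathbb E_0K_\varepsilon$.

Now fix any real cost table $\gamma$, and let $s(a,b)=\gamma\langle a\to\bullet\rangle+\gamma\langle\bullet\to b\rangle-\gamma\langle a\to b\rangle$. The edit distance, taken over scripts that act once on each letter, is $d=U-S$, where

$$U=\sum_i\gamma\langle x_i\to\bullet\rangle+\sum_j\gamma\langle\bullet\to y_j\rangle,\qquad S=\max_A\sum_{(i,j)\in A}s(x_i,y_j).$$

For $w\in\mathbb N^2$, let $e(w)$ be the mean of $S$ for independent strings whose lengths are the coordinates of $w$. By superadditivity, $\Gamma(w)=\lim_k e(\lfloor kw\rfloor)/k$ exists on $\mathbb R_+^2$. It is concave, homogeneous and Lipschitz, it vanishes on the axes, and $e\le\Gamma$.

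**Definition 2.** The ratio $\theta$ is *regular* if there is a linear function $\Lambda$ with positive coefficients such that $0\le(\Lambda-\Gamma)(1,\theta+v)\le Cv^2$ for all $v\ge-\theta$.

Almost every ratio is regular, unless lengthening one of the strings no longer raises $\Gamma$ (see 3.1).

**Theorem 1.** *The following hold as $n\to\infty$.*

1. *If $\varepsilon n^{1/4}\to\infty$, the advantage of the test $K_\varepsilon>\mathbb E_0K_\varepsilon$ tends to 1.*
2. *If $\varepsilon n^{1/4}\to0$, the advantage of every test tends to 0.*
3. *If $\theta$ is regular, $\varepsilon\le n^{-0.245}$ and $n$ is large, then every 1-Lipschitz function $h$ satisfies*
$$|\mathbb E_\varepsilon h(d)-\mathbb E_0h(d)|\le n^{0.499}.$$

The proof is given in Section 4.

### 2.3. Definition and Main Theorem for Trees

Let $T$ be a rooted unordered binary tree, called the *backbone*, with $B$ tips. We form $x$ and $y$ from two copies of $T$ by attaching each of a set of labeled *taxa* below one tip of each copy. Let $N(u,v)$ count the taxa below $u$ in $x$ and below $v$ in $y$. We call $(u,v)$ a *cell*. Put $\lambda=B^8$ and $n=\lambda B^2$.

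**Definition 3.** Under $\mathbb Q_\varepsilon$, a hidden automorphism $g$ of $T$ is drawn uniformly. Given $g$, the $N(u,v)$ are independent Poisson variables, with mean $\lambda+\varepsilon\sqrt\lambda$ if $v=gu$ and mean $\lambda$ otherwise.

Thus about $n$ taxa are placed independently in the two trees, and about $\varepsilon\sqrt n$ further taxa are conserved.

A set of taxa *agrees* if it spans homeomorphic labeled subtrees in $x$ and $y$. The MAST size is the largest cardinality of an agreeing set. The size-of-index-structure-distribution kernel that we use is

$$K(x,y)=\sum_{F\text{ agrees}}\alpha^{|F|},\qquad\alpha=\varepsilon/\sqrt\lambda.\tag{3}$$

Call a vertex *symmetric* if its two child subtrees are isomorphic. Define $I_\kappa=1$ for a single tip. For a tree with child subtrees $T_1,T_2$, define

$$I_\kappa(T)=\begin{cases}\kappa I_\kappa(T_1)&\text{if the root is symmetric,}\\ I_\kappa(T_1)+I_\kappa(T_2)&\text{otherwise.}\end{cases}$$

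In particular, $I_1(T)$ is the number of orbits of tips under automorphisms.

**Theorem 2.** *There are absolute constants $\kappa<1$ and $c_0>0$ such that the following hold when $B\to\infty$ and $1/B\le\varepsilon\le1$.*

1. *A threshold test on $K$ comes within $o(1)$ of the largest advantage. Its advantage tends to 1 if $\varepsilon^2I_1(T)\to\infty$.*
2. *Suppose that $\varepsilon^2I_\kappa(T')\le c_0$ for the subtree $T'$ at every vertex. Then every test that depends only on the MAST size has advantage at most $\varepsilon\sqrt{I_\kappa(T)}+e^{-B}$.*

The proof is given in Section 5.

## 3. Similarity Functions Based on Peaks

### 3.1. The Edit Distance

Call $\theta$ *unsaturated* if $\Gamma(1,\theta)$ is smaller than both $\Gamma(2,\theta)$ and $\Gamma(1,2\theta)$. A tangent plane at such a point has positive coefficients. A concave function is twice differentiable almost everywhere, so almost every unsaturated ratio is regular.

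**Example 1.** For the Levenshtein distance and the insertion–deletion distance, every $\theta\in(1/q,q)$ is unsaturated. Indeed, greedily embedding one random string in another consumes $q$ letters per letter on average. A Chernoff bound and a union bound over subsequences then show that a fixed fraction of each string must go without an equal partner. That fraction tends to 0 as the other string is lengthened, and concavity gives the claim.

Let $b=n^{0.4995}$ and $Q_n=\sup_v\mathbb P_0(v\le d\le v+b)$. To describe generic costs, fix a letter, and add a surcharge $\sigma$ to every operation for each occurrence of that letter in it. This changes neither $s$ nor the set of regular ratios.

**Corollary 1.** *Let $\theta$ be regular and $n^{-1/4}\ll\varepsilon\le n^{-0.245}$. Then the kernel test has advantage $1-o(1)$, while every threshold test on $d$ has advantage at most $Q_n+o(1)$. Moreover, $Q_n\to0$ in Lebesgue measure on every bounded interval of surcharges.*

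*Proof.* Apply Theorem 1 to ramp functions of width $b$ on either side of the threshold. For the last claim, the surcharge turns $d$ into $d+\sigma Y$, where $Y$ is binomial with variance of order $n$. With $(d',Y')$ an independent copy,

$$Q_n(\sigma)^2\le\mathbb P_0\bigl(|d-d'+\sigma(Y-Y')|\le b\bigr).$$

The integral over an interval of length $a$ is at most $\mathbb E\min\{a,2b/|Y-Y'|\}$, which tends to 0. □

One expects $Q_n\to0$ for unit costs too, since the fluctuations are conjectured to have order $\sqrt n$ (Waterman, 1994). Lember and Matzinger (2009) proved a variance bound of that kind for strongly biased binary strings.

### 3.2. The Maximum Agreement Subtree

**Corollary 2.** *There are $c>0$ and a sequence of backbones such that, for $n^{-c}\le\varepsilon\le c$, the kernel test has advantage $1-o(1)$, while every test on the MAST size has advantage at most $n^{-c}$.*

*Proof.* Choose $D$ with $\kappa^{D-1}\le1/4$, and let $T_0$ be a tip. Put $T_h=(T_{h-1},T_{h-1})$, except that $T_h=((T_{h-1},T_{h-1}),T_{h-1})$ when $D$ divides $h$. For $h=jD$ we have $I_1(T_h)=2^j$ and $I_\kappa(T_h)\le2^{-j}$. Every subtree has $I_\kappa\le1$, and $n\le3^{10h}$. Theorem 2 now applies with $c$ small. □

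## 4. Proof of Theorem 1

### 4.1. Assertions (1) and (2)

The number of alignments of size $m$ is $\binom nm\binom{n'}m$. Comparing consecutive terms shows that $|A|/n$ and $|A|/n'$ lie in $[c,1-c]$, outside a negligible event. Given its size, $A$ is uniform.

**Lemma 1.** *Let $A,A'$ be independent uniform alignments of size $m$ in an $a\times b$ rectangle, where $m/a,m/b\in[c,1-c]$. Then $\mathbb E\exp(c'|A\cap A'|/\sqrt m)\le C$, with $c',C$ depending only on $c$.*

*Proof.* In each coordinate, the gaps of $A$ are independent geometric variables conditioned on their sum being equal to its mean. By the local limit theorem, the first $\lceil2m/3\rceil$ pairs have bounded density with respect to the unconditioned renewal process $(I_k,J_k)$. That process visits $(i,j)$ with probability

$$G(i,j)=\sum_k\mathbb P(I_k=i)\,\mathbb P(J_k=j)\le C/\sqrt i.$$

Since $\sum_jG(i,j)\le1$, two independent copies have at most $C\sqrt m$ common points with $i\le a$ on average. The common points again form a renewal process, so their number has an exponential tail on the scale $\sqrt m$.

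Except with probability $e^{-\Omega(m)}$, the first $\lceil2m/3\rceil$ pairs include all pairs with $i\le(a+1)/2$. This proves the bound for the first half of the rectangle. Reflection and the Cauchy–Schwarz inequality complete the proof. □

Two alignments are both increasing, so their union is a graph whose components are paths and doubled edges. Integrating out the paths from their ends gives

$$\mathbb E_0\prod_A(1+\varepsilon\varphi)\prod_{A'}(1+\varepsilon\varphi)=\bigl(1+(q-1)\varepsilon^2\bigr)^{|A\cap A'|}.\tag{4}$$

If $\varepsilon^2\sqrt n\to0$, then Eq. (4), Lemma 1 and Jensen's inequality show that the likelihood ratio given $|A|$ has variance $o(1)$. This proves assertion (2).

For assertion (1), take $\omega\to\infty$ with $\omega=o(\varepsilon^2\sqrt n)$. Sum $\varphi(x_i,y_j)$ over the strip $|j-\theta i|\le\omega\sqrt n$, which contains $A$ with probability $1-o(1)$. The sum has mean 0 under $\mathbb P_0$, and mean $(q-1)\varepsilon|A|$ under $\mathbb P_\varepsilon$ given such an $A$.

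Given $A$, the aligned pairs and the unaligned letters are independent units. A term outside $A$ involves two units and has mean zero given either of them. Hence each term is correlated with at most one other, and the variance is $O(\omega n^{3/2})=o(\varepsilon^2n^2)$ under both laws. A threshold on the sum therefore has advantage $1-o(1)$, and the likelihood ratio test does at least as well.

### 4.2. Reduction to a Single Piece

Write $|w|=w_1+w_2$ and $z=(n,n')$. We view alignments as lattice paths with steps $(1,0)$, $(0,1)$ and $(1,1)$, where only the last kind scores. Let $S(w,w')$ be the best score of a path from $w$ to $w'$. The next lemma and its method are essentially due to Alexander (1997).

**Lemma 2.** $\Gamma(w)-e(w)\le C\sqrt{|w|\log|w|}$ *for $|w|\ge2$.*

*Proof.* Let $|w|$ be large and $k=\lfloor|w|/4\rfloor$. Let $\hat e$ be the least concave homogeneous function that dominates $e$ on lattice points of norm $k$.

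Cut a path to $jkw$ into $j|w|$ stretches of length $k$, losing $O(1)$ at each cut. There are at most $(k+1)^{j|w|}$ sequences of cut points. For each, the sum of the optimal scores between them has mean at most $jk\hat e(w)$. The bounded differences inequality and a union bound give, as $j\to\infty$,

$$\Gamma(w)\le\hat e(w)+C\sqrt{|w|\log|w|}.$$

Write $w=av+bv'$ and $\hat e(w)=ae(v)+be(v')$, with $|v|=|v'|=k$, $a\ge1$ and $b\ge0$. Then $\Gamma(w-v)\ge\hat e(w)-e(v)$ and $e(w)\ge e(v)+e(w-v)$. Therefore

$$(\Gamma-e)(w)\le(\Gamma-e)(w-v)+C\sqrt{|w|\log|w|}.$$

The norms decrease geometrically under iteration, and the lemma follows. □

We now assume the hypotheses of assertion (3). We use the following parameters, rounded where necessary, with $C_0$ a large constant.

$$L=C_0n^{0.02},\quad\ell=n/L,\quad r=n^{0.956},\quad M=n^{0.112},\quad N=n^{0.2},$$
$$\delta=n^{-0.446}\log^2n,\qquad\tau=n^{0.723}\log n.$$

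Let $z_0=0$ and $z_L=z$. For $0<k<L$, let $z_k$ be the $\lfloor k|A|/L\rfloor$-th pair of $A$. Condition on $|A|$ and these pairs, and suppress copying at them. The suppression changes $d$ by $O(L)$. The rest of $A$ consists of $L$ independent uniform *pieces*, the $k$-th lying between $z_{k-1}$ and $z_k$.

By Hoeffding's inequality for sampling without replacement, outside a negligible event we have $z_k-z_{k-1}=(1+o(1))z/L$ in each coordinate, and $A$ lies in the strip

$$|j-\theta i|\le\sqrt n\log n.\tag{5}$$

We may therefore fix typical values of the conditioning, and also condition each piece to satisfy Eq. (5).

Let $W_k$ be the mean of $\prod(1+\varepsilon\varphi(x_i,y_j))$ over the choice of the $k$-th piece. The $W_k$ are independent under $\mathbb P_0$. Since $\varepsilon^2\sqrt\ell$ is small, Lemma 1 and Eq. (4) give $\mathbb E_0W_k^2\le C$.

Let $\mathbb P^{(k)}$ have density $W_1\cdots W_k$ with respect to $\mathbb P_0$. It suffices to bound the sum over $k$ of

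$$\Delta_k=\bigl|\mathbb E^{(k-1)}[(W_k-1)h(d)]\bigr|.$$

The Efron–Stein inequality, applied to the letters of piece $k$, gives $\Delta_k=O(\sqrt\ell)=O(n^{0.49})$. We use this for $k=L$. For $k<L$ we will prove

$$\Delta_k=\tilde O(n^{0.478}).\tag{6}$$

The sum is then $\tilde O(n^{0.498})$, which proves assertion (3).

From now on, fix $k<L$ and write $\mathbb P=\mathbb P^{(k-1)}$ and $W=W_k$. Under $\mathbb P$, the letters beyond $z_{k-1}$ are independent of each other and of all earlier letters.

Call $Z=(x,y)$ *typical* if all lattice points $0\le w\le w'\le z$ satisfy

$$|S(w,w')-\Gamma(w'-w)|\le\begin{cases}n^{0.51}\log n&\text{always,}\\ \sqrt r\log n&\text{if }|w'-w|\le2C_1r.\end{cases}\tag{7}$$

The constant $C_1\ge1$ is chosen in 4.4. Atypical pairs are negligible under $\mathbb P$, as follows.

By Lemma 2 and bounded differences, the two bounds fail under $\mathbb P_0$ with probabilities at most $\exp(-cn^{0.02}\log^2n)$ and $\exp(-c\log^2n)$. For the first bound, apply Cauchy–Schwarz with the full density, whose second moment is at most $C^L$. For the second, only $O(1)$ pieces meet the relevant interval of $x$, and the other factors of the density integrate to 1.

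### 4.3. Key Lemma

Put $D=\Lambda-\Gamma$. This function is nonnegative, convex and homogeneous. The cone

$$\mathcal C=\{w\in\mathbb R_+^2\mid D(w)\le\delta|w|\}$$

is spanned by two vectors $u^+,u^-$ of norm 1. Since $D$ is positive on both axes, each of these vectors $u$ has coordinates at least $c$ and satisfies $D(u)=\delta$. Regularity then gives

$$|u_2-\theta u_1|\ge c\sqrt\delta.\tag{8}$$

**Definition 4.** Let $u\in\{u^+,u^-\}$, and let $o\ge z_{k-1}$ be a lattice point that shares a coordinate with $z_{k-1}$ and satisfies $z-o\ge ru/2$. Let $t$ be a lattice vector nearest to $\tau u$. The *rotation* $\pi$ at $(o,u)$ shifts $x_{o_1+1},\ldots,x_n$ cyclically forward by $t_1$, and $y_{o_2+1},\ldots,y_{n'}$ by $t_2$.

A rotation preserves both $\mathbb P$ and $U$.

For a function $H$ of $Z$, define $\partial_jH\in\mathbb R^\Sigma$ as follows. Its $a$-th entry is the value of $H$ with $y_j$ set to $a$, minus the mean of $H$ over $y_j\sim p$. Telescoping the product in $W$ gives

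$$W-1=\varepsilon\sum_{i,j}\rho_{ij}\varphi(x_i,y_j),\qquad
\rho_{ij}=\mathbb E_A\Bigl[\mathbf 1\{(i,j)\in A\}\prod_{(i',j')\in A,\ i'<i}\bigl(1+\varepsilon\varphi(x_{i'},y_{j'})\bigr)\Bigr].$$

Here $A$ denotes piece $k$. The number $\rho_{ij}\ge0$ depends only on letters before $x_i$ and before $y_j$. Let $\mathbf e_a$ be the unit vector of the letter $a$, and put $V_j=\varepsilon\sum_i\rho_{ij}(\mathbf e_{x_i}-p)$. Integrating over $y_j$ in each term yields

$$\mathbb E[(W-1)H]=\mathbb E\langle V,\partial H\rangle,\qquad\langle V,\partial H\rangle=\sum_j\langle V_j,\partial_jH\rangle.\tag{9}$$

We also have

$$\mathbb E\|V\|^2\le C,\qquad\mathbb E\|\rho\|_{\mathrm{op}}^2\le C.\tag{10}$$

For the first bound, the terms of $W-1$ are orthogonal, so $\varepsilon^2\sum\mathbb E\rho_{ij}^2\le C$. The terms of each $V_j$ are orthogonal too. For the second, $\sum_j\rho_{ij}\le\mathbb E[W\mid y,x_1,\ldots,x_{i-1}]$, and column sums are bounded likewise. Schur's test and Doob's inequality give the claim. Both bounds persist when $\rho$ is restricted to a fixed set of index pairs.

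**Proposition 1.** *Suppose that changing one letter changes $f$ by $O(1)$. For a rotation $\pi$, put $F=M^{-1}\sum_{m=0}^{M-1}f\circ\pi^m$. Then*

$$\mathbb E|\langle V,\partial F\rangle|\le C\sqrt{\ell/M}.$$

*Proof.* Since $k<L$ and $M\tau=o(\ell)$, no letter of piece $k$ wraps around under $\pi^m$. Thus $\pi^m$ preserves the order of these letters.

The index pairs of piece $k$ fall into at most two parts according to their position relative to $o$. On each part, $\pi^m$ is translation by $mt'$, where $t'$ is one of $(t_1,0)$, $(0,t_2)$ and $t$. By the triangle inequality, we may restrict $\rho$ and $V$ to one part. By Eq. (8),

$$|t'_2-\theta t'_1|\ge c\tau\sqrt\delta-O(1)>2\sqrt n\log n.\tag{11}$$

Let $\rho^m$ and $V^m$ be $\rho$ and $V$ with their indices translated, regarded as functions of $\pi^mZ$. All the $V^m$ are supported on a common set of $O(\ell)$ indices $j$. The invariance of $\mathbb P$ and Cauchy–Schwarz give

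$$\mathbb E|\langle V,\partial F\rangle|\le\frac1M\sum_m\mathbb E|\langle V^m,\partial f\rangle|\le C\sqrt\ell\,\Bigl(\frac1{M^2}\sum_{m,m'}\mathbb E|\langle V^m,V^{m'}\rangle|\Bigr)^{1/2}.$$

The diagonal terms are $O(1)$ by Eq. (10). Let $m\ne m'$. By Eqs. (5) and (11), the supports of $\rho^m$ and $\rho^{m'}$ lie in disjoint parallel strips. Say that the strip of $m'$ has the larger values of $i$ for each $j$. Write

$$\langle V^m,V^{m'}\rangle=\varepsilon\sum_i\Bigl\langle\mathbf e_{x_i}-p,\ \sum_j\rho^{m'}_{ij}V^m_j\Bigr\rangle.$$

The inner sum depends only on $y$ and $x_1,\ldots,x_{i-1}$, so the outer sum is a martingale. The Burkholder–Davis–Gundy inequality in $L^1$ and Eq. (10) give

$$\mathbb E|\langle V^m,V^{m'}\rangle|\le C\varepsilon\,\mathbb E\bigl[\|\rho^{m'}\|_{\mathrm{op}}\|V^m\|\bigr]\le C\varepsilon.$$

Since $\varepsilon\le1/M$, the proposition follows. □

### 4.4. The Peak as a Maximum of Averages

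We cannot show that a single rotation nearly preserves $S$, because $\Gamma$ might have flat pieces and corners. Instead, we divide the paths into a few classes and give each class its own rotation.

**Proposition 2.** *There are $O(n/r)$ functions $F_J$ of the form in Proposition 1 such that*

$$\|S-\max_JF_J\|_{L^2(\mathbb P)}=\tilde O(n^{0.478}).$$

*Proof.* Let $J=(o,u)$ range over the pairs of Definition 4 for which $|o-z_{k-1}|$ is a multiple of $r$. A path from 0 to $z$ belongs to class $J$ if it passes through points $a\le b\le v$ with

$$a\le o\le b,\qquad|b-a|\le C_1r,\qquad|z-v|\le2r,\qquad z-v-ru/2\in\mathcal C.\tag{12}$$

Discard empty classes. Let $R_J$ be the best score in class $J$, and let $\pi$ be the rotation at $J$. The classes do not depend on the letters, so changing a letter changes $R_J$ by $O(1)$.

**Step 1: $S=\max_JR_J$ for typical $Z$.** Let $w\le w'$ lie on an optimal path. Apply Eq. (7) to the whole path and to its three parts. Since $D\ge0$ and $D(z)=O(1)$, we get

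$$D(w'-w)\le5n^{0.51}\log n\le\delta r.$$

Hence every stretch of length at least $r$ has its displacement in $\mathcal C$.

Let $b$ be the first point of the path with $b\ge z_{k-1}$. It shares a coordinate with $z_{k-1}$. Choose $o$ between $z_{k-1}$ and $b$, with $|o-z_{k-1}|$ a multiple of $r$ and $|b-o|<r$. The cone is bounded away from the axes. For a suitable constant $C_1$, the path therefore has a point $a\le o$ with $|b-a|\le C_1r$, possibly the origin.

Let $v$ be the last point with $|z-v|\ge r$. Then $b\le v$, because $|z-b|\ge c\ell$. The vector $z-v$ is a nonnegative combination of $u^+$ and $u^-$, and one coefficient is at least $r/2$. This gives Eq. (12).

**Step 2: rotation costs little.** Let $0\le m\le N$, and suppose that $Z$ and $\pi^mZ$ are typical. We claim that

$$S(\pi^mZ)\ge R_J(Z)-\tilde O(n^{0.478}).\tag{13}$$

Take a best path of class $J$, and note that $N\tau=o(r)$. In the rotated strings, pass through $a$, $b+mt$ and $v+mt$. The stretch before $a$ is unchanged, and the stretch from $b$ to $v$ is merely translated.

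On the other two stretches, Eq. (7) lets us replace scores by $\Gamma=\Lambda-D$ with error $O(\sqrt r\log n)$. The changes in $\Lambda$ cancel. Put $w=z-v$. Subadditivity of $D$, and its convexity between $w$ and $w-ru/2\in\mathcal C$, give

$$D(b-a+m\tau u)\le D(b-a)+\delta m\tau,\qquad D(w-m\tau u)\le D(w)+4\delta m\tau.$$

Replacing $\tau u$ by $t$ costs $O(m)$. Since $\sqrt r=n^{0.478}$ and $\delta N\tau=\tilde O(n^{0.477})$, Eq. (13) follows.

**Step 3: averaging.** Put $G_j=\max_{0\le m\le j}R_J\circ\pi^{-m}$. Rotations preserve $\mathbb P$, so Eq. (13) shows that, outside a negligible event,

$$R_J\le G_j\le S+\tilde O(n^{0.478})\qquad(0\le j\le N).\tag{14}$$

Given the letters up to $z_{k-1}$, all the $R_J\circ\pi^m$ have the same mean. Those with $|m|\le N$ lie within $\sqrt n\log n$ of it, outside a negligible event. Hence $\mathbb EG_N-\mathbb EG_0=\tilde O(\sqrt n)$. By the pigeonhole principle, some $j\le N-M$ satisfies

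$$\mathbb EG_{j+M}-\mathbb EG_j=\tilde O(M\sqrt n/N).$$

Set $f_J=G_j$, and let $F_J$ be its average as in Proposition 1. For $0\le m<M$, both $f_J$ and $f_J\circ\pi^m$ are at most $G_{j+M}\circ\pi^M$. Therefore $\mathbb E|F_J-f_J|=\tilde O(M\sqrt n/N)$. Moreover, $|F_J-f_J|=\tilde O(\sqrt n)$ outside a negligible event, and it is always $O(n)$. Summing over the classes,

$$\mathbb E\max_J|F_J-f_J|^2=\tilde O\Bigl(\frac nr\cdot\frac{Mn}N\Bigr)=\tilde O(n^{0.956}).$$

Step 1 and Eq. (14) complete the proof. □

### 4.5. Assertion (3)

Put $\eta=n^{1/4}$, and let $\tilde h$ be the convolution of $h$ with a smooth bump of width $\eta$. Define

$$\Psi(\xi)=\tilde h\Bigl(-\eta\log\sum_Je^{\xi_J/\eta}\Bigr),\qquad H=\Psi\bigl((F_J-U)_J\bigr).$$

The function $\Psi$ is within $\tilde O(\eta)$ of $h(-\max_J\xi_J)$. Proposition 2 therefore gives $\|H-h(d)\|_2=\tilde O(n^{0.478})$. Since $\mathbb EW^2\le C$, it suffices to prove Eq. (6) with $H$ in place of $h(d)$.

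The partial derivatives $\Psi_J$ are bounded by 1 in absolute value. The second derivative of $\Psi$ in any direction of sup norm 1 is $O(1/\eta)$. By Taylor's formula,

$$\partial_jH=\sum_J\Psi_J\,\partial_j(F_J-U)+O(1/\eta),$$

where the $\Psi_J$ are evaluated at the current strings and do not depend on $j$.

Since $U$ is invariant under rotations, Proposition 1 applies to each $F_J-U$. By Eqs. (9) and (10),

$$|\mathbb E[(W-1)H]|\le C\,\frac nr\sqrt{\frac\ell M}+C\,\frac{\sqrt\ell}\eta=O(n^{0.478}).$$

This proves Eq. (6), and hence Theorem 1. □

## 5. Proof of Theorem 2

### 5.1. Key Lemma

At a symmetric vertex, the MAST size will obey the hierarchical recursion of Derrida and Griffiths (1989). We show that this recursion discards a fixed fraction of the information.

**Proposition 3.** *There is an absolute constant $\kappa_0<1$ with the following property. Let $X_1,\ldots,X_4$ be independent, with a common log-concave mass function $\mu$ on $\mathbb Z$ whose maximum $P$ is at most $1/8$. Put $Y=\max\{X_1+X_2,X_3+X_4\}$. Then every $f\in L^2(\mu)$ of mean zero satisfies*

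$$\Bigl\|\mathbb E\Bigl[\tfrac12\sum_if(X_i)\Bigm|Y\Bigr]\Bigr\|_2^2\le\kappa_0\|f\|_2^2.$$

*Proof.* The variable $\frac12\sum_if(X_i)$ has squared norm $\|f\|_2^2$. It therefore suffices to show, for all $f$ and $G$, that

$$\operatorname{Var}f(X_1)\le CE,\qquad\text{where }E=\mathbb E\Bigl(\sum_if(X_i)-G(Y)\Bigr)^2.$$

Let $a$ be a median and $m=\lfloor1/(8P)\rfloor$, so that $m\ge1/(16P)$. The hazard rates of a log-concave law are monotone. Comparing with the mode gives $\mu(v)\ge P\min\{\mathbb P(X_1\le v),\mathbb P(X_1\ge v)\}$. Hence

$$P/4\le\mu(v)\le P\qquad(a-2m\le v\le a).\tag{15}$$

One of the $129m$ integers after $a-m$ has mass at most $P/8$. Log-concavity then gives

$$\mu(v+jm)\le Ce^{-cj}\mu(v)\qquad(v\ge a-m,\ j\ge0).\tag{16}$$

The event $X_1,X_2\le a<X_3,X_4$ has probability at least $c$, and on it $Y$ does not depend on $X_1$. Thus $\operatorname{Var}(f(X_1)\mid X_1\le a)\le CE$. After subtracting a constant from $f$ and adjusting $G$, we have

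$$\sum_{v\le a}\mu(v)f(v)^2\le CE.\tag{17}$$

Next, let $v>a$ and $a-2m<w\le a-m$. Replace $(X_1,X_2)=(v,w)$ by $(v-m,w+m)$. This map is injective and preserves $Y$. By log-concavity, it does not decrease the probability. Therefore

$$\sum_{v,w}\mu(v)\mu(w)\bigl(f(v)-f(v-m)+f(w)-f(w+m)\bigr)^2\le4E.$$

By Eqs. (15) and (17), the range of $w$ has mass at least $c$, and the terms in $w$ contribute at most $CE$. Hence

$$\sum_{v>a}\mu(v)\bigl(f(v)-f(v-m)\bigr)^2\le CE.$$

Let $\psi(v)$ equal $f(v)-f(v-m)$ for $v>a$, equal $f(v)$ for $a-m<v\le a$, and vanish otherwise. Then $\|\psi\|_2^2\le CE$, and $f(v)=\sum_{j\ge0}\psi(v-jm)$ for $v>a$. Eq. (16) and Minkowski's inequality give $\sum_{v>a}\mu(v)f(v)^2\le CE$. Together with Eq. (17), this proves the proposition. □

### 5.2. Reduction to Automorphisms, and Assertion (1)

For an automorphism $g$, put $N(g)=\sum_uN(u,gu)$. Under either law, except with probability $e^{-cB^6}$, every cell count is within $\lambda/(4B)$ of $\lambda$. We claim that then

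$$\text{MAST size}=\max_gN(g),\qquad K=(1+o(1))\sum_g(1+\alpha)^{N(g)}.\tag{18}$$

Every set of taxa drawn from the cells $(u,gu)$ agrees, and $N(g)\ge(B-\frac14)\lambda$.

Conversely, consider an agreeing set. A tip carrying at least three of its taxa yields a vertex with at least three children, and no other vertex has that many. These taxa must therefore lie in one cell. Call the set *full* if every tip of $x$ carries at least three of its taxa. A full set lies in the cells of exactly one automorphism.

A set that is not full lies in at most $B-1$ cells, apart from at most $2B$ taxa. Its size is at most $(B-\frac34)\lambda+2B$, which proves the first formula. The total weight of all such sets is at most

$$e^{O(B\log B)}(1+\alpha)^{(B-3/4)\lambda}.$$

Since $\alpha\lambda\ge B^3$, this is $o(2^{-B})$ times any term $(1+\alpha)^{N(g)}$. The sum in Eq. (18) counts each full agreeing set once, and each other agreeing set at most $2^B$ times. This proves the second formula.

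The likelihood ratio of $\mathbb Q_\varepsilon$ to $\mathbb Q_0$ is $e^{-\varepsilon B\sqrt\lambda}$ times the average of $(1+\alpha)^{N(g)}$ over $g$. By Eq. (18), a threshold on $K$ is therefore optimal up to $o(1)$.

To estimate the optimum, consider the following sum over the orbits $O$ of tips.

$$\sum_O\frac1{|O|\sqrt\lambda}\sum_{u,v\in O}\bigl(N(u,v)-\lambda\bigr)$$

Its means under the two laws are 0 and $\varepsilon I_1(T)$, and its variances are at most $2I_1(T)$. Chebyshev's inequality proves assertion (1).

### 5.3. Assertion (2)

By Eq. (18), it suffices to treat $X=\max_gN(g)$. We define $X$ in the same way for each subtree, keeping $\lambda$ and $\varepsilon$ fixed. Under $\mathbb Q_0$, it satisfies the following recursion.

- At a tip, $X$ is Poisson with mean $\lambda$.
- At a vertex that is not symmetric, $X$ is the sum of two independent variables, one for each child.
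- At a symmetric vertex, $X=\max\{X_1+X_2,X_3+X_4\}$, where the $X_i$ are independent copies of the child variable.

All these laws have support $\mathbb N$ and are log-concave. Indeed, convolution preserves log-concavity. The maximum of two copies of a law with mass function $\mu$ and distribution function $F$ has mass function $\mu(v)(F(v)+F(v-1))$, which is a product of log-concave sequences.

We first show by induction that the $\chi^2$ divergence $\zeta$ of $X+1$ from $X$ is at most $1/\lambda$. For a unimodal law, the largest mass equals the total variation distance from its unit shift. The bound thus ensures the hypothesis $P\le1/8$ of Proposition 3.

At a tip, $\zeta=1/\lambda$. For a sum, we shift one summand and apply data processing. At a symmetric vertex, we shift one uniformly chosen variable in each of the two pairs. Let $1+f$ be the density of the shifted child law, and write $f_i=f(X_i)$. The joint density is

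$$1+\tfrac12\sum_if_i+\tfrac14(f_1+f_2)(f_3+f_4).$$

Conditioning on $X$ and applying Proposition 3, we find that the new divergence $\zeta'$ satisfies $\sqrt{\zeta'}\le\sqrt{\kappa_0\zeta}+\zeta/2$. This is at most $\sqrt\zeta$ when $\lambda$ is large, which completes the induction.

Now let $\chi$ be the $\chi^2$ divergence of the law of $X$ under $\mathbb Q_\varepsilon$ from its law under $\mathbb Q_0$. Put $\kappa=(1+\kappa_0)/2$. We claim that, for every subtree $T'$,

$$\log(1+\chi)\le\varepsilon^2I_\kappa(T').\tag{19}$$

Equality holds at a tip. At a vertex that is not symmetric, $\log(1+\chi)$ is at most the sum of its values at the children, by independence and data processing.

At a symmetric vertex, the hidden automorphism selects each of the two pairs with probability $1/2$. Let $1+f$ now denote the likelihood ratio of the child variable. The joint density is

$$1+\tfrac12\sum_if_i+\tfrac12(f_1f_2+f_3f_4).$$

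Proposition 3 gives $\sqrt{\chi'}\le\sqrt{\kappa_0\chi}+\chi/\sqrt2$ for the new divergence $\chi'$. By induction and the hypothesis of the theorem, $\log(1+\chi)\le c_0$. For $c_0$ small enough, it follows that $\chi'\le\kappa\log(1+\chi)$. This proves Eq. (19).

Relative entropy is at most $\log(1+\chi)$. By Pinsker's inequality, the two laws of $X$ at the root are within $\varepsilon\sqrt{I_\kappa(T)}$ in total variation. Adding the probability that Eq. (18) fails proves assertion (2). □
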